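# Relative-Error Covers for Sums of Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call two distributions $(\epsilon,\delta)$-close if the probabilities they give to every event agree up to a factor $e^\epsilon$ and an additive $\delta$. Let $\delta\le\epsilon\le1/2$, with $\delta$ below an absolute constant, and let $n\ge\sqrt{\ln(1/\delta)\ln(1/\epsilon)}$. We show that the smallest cover, in this sense, of the Poisson Binomial distributions of order $n$ has size
$$n\cdot\exp\Big(\Theta\big(\ln^{1/2}(1/\delta)\,\ln^{3/2}(1/\epsilon)\big)\Big).$$
If moreover $\epsilon\to0$ and $\delta=\epsilon^{\omega(1)}$, the constant in the exponent tends to $2/\pi$. For fixed $\epsilon$, covers of polynomial size exist exactly when $\ln(1/\delta)=O(\ln^2n)$.

## 1 Introduction

A *Poisson Binomial distribution* (PBD) of order $n$ is the law of the number of successes in $n$ independent trials. We write $\mathcal S_n$ for the set of these laws. Daskalakis and Papadimitriou [DP15] showed that $\mathcal S_n$ has an $\epsilon$-cover in total variation distance whose size is polynomial in $n$ and quasi-polynomial in $1/\epsilon$. Such a cover guarantees no relative accuracy for events of probability below $\epsilon$. In this paper we determine how far into the tails a sparse cover can remain accurate.

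Distributions $P,Q$ on the integers are *$(\epsilon,\delta)$-close* if, for every event $A$,
$$P(A)\le e^\epsilon Q(A)+\delta\qquad\text{and}\qquad Q(A)\le e^\epsilon P(A)+\delta.$$
Thus all events of probability at least $\delta/\epsilon$ are approximated with relative error $O(\epsilon)$. An *$(\epsilon,\delta)$-cover* of $\mathcal S_n$ is a set of distributions such that every $P\in\mathcal S_n$ is $(\epsilon,\delta)$-close to one of them. It is *proper* if it is a subset of $\mathcal S_n$.

Throughout, $0<\delta\le\epsilon\le1/2$ and
$$\ell=\ln\frac1\epsilon,\qquad L=\ln\frac1\delta,\qquad H=\sqrt{L\ell^3},\qquad E_n=\max_{m\in\{0,\dots,n\}}\Big(m\ell-\frac{\pi^2m^3}{27L}\Big).$$

**Theorem 1 (Main Theorem).** *Let $N$ be the least size of a proper $(\epsilon,\delta)$-cover of $\mathcal S_n$.*

1. *For all $n$, $N\le n\,e^{O(H)}$. If $\delta$ is below an absolute constant and $n\ge\sqrt{L\ell}$, then $N\ge n\,e^{\Omega(H)}$.*
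2. *If $\ell\to\infty$ and $L/\ell\to\infty$, then $\ln N=\ln n+E_n+o(H)$, uniformly in $n\ge1$. In particular, for $n\ge\frac3\pi\sqrt{L\ell}$,*
$$N=n\cdot\exp\Big(\Big(\frac2\pi+o(1)\Big)\ln^{1/2}\frac1\delta\;\ln^{3/2}\frac1\epsilon\Big).$$

*Both statements remain true if the cover is not required to be proper.*

Total variation distance at most $\delta$ implies $(\epsilon,\delta)$-closeness, which in turn implies total variation distance at most $\epsilon+\delta$. The optimal-order total variation bounds of Diakonikolas, Kane and Stewart [DKS16a] therefore place $\ln(N/n)$ between $\Omega(\ell^2)$ and $O(L^2)$, for small $\epsilon$ and large $n$. Theorem 1 closes this gap. At fixed relative accuracy, the dependence on $1/\delta$ is smaller than any power, but it is unbounded. This gives the exact reach of polynomial-size covers.

**Corollary 1.** *Fix $\epsilon\in(0,1/2]$ and let $\delta=\delta(n)\le\epsilon$. Then $\mathcal S_n$ has $(\epsilon,\delta)$-covers of size $n^{O(1)}$ if and only if $\ln(1/\delta)=O(\ln^2n)$. For $\delta=2^{-n}$ the least size is $e^{\Theta(\sqrt n)}$.*

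Our upper bounds concern the size of covers. We make no claim about the time needed to list them.

We next state the two results from which Theorem 1 follows, and sketch their proofs. Section 1.4 discusses earlier work and Section 2 sets up the tools. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5, and the supporting lemmas in Section 6.

### 1.1 Proof Outline and Additional Results

The first ingredient is an explicit lower bound.

**Theorem 2.** *Let $\tau\in(0,1]$, and let $m$ be an integer such that $16/\tau^3\le m\le n$ and $L_0:=L-\ell-(m+1)\ln2>0$. Every $(\epsilon,\delta)$-cover of $\mathcal S_n$, proper or not, has size at least*
$$\frac{\tau n}{16m}\Big(\frac{L_0}{6\epsilon m^2}\Big)^m\exp\Big(-(1+\tau)^2\frac{\pi^2m^3}{27L_0}\Big).$$

The second shows that this bound, at the best value of $m$, loses nothing to leading order.

**Theorem 3.** *For every $\tau>0$ there is a constant $C_\tau$ such that, for all $n$ and all $0<\delta\le\epsilon\le1/2$, $\mathcal S_n$ has a proper $(\epsilon,\delta)$-cover of size at most*
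$$n\cdot\exp\Big(E_n+\tau H+C_\tau\big(\ell^2+\sqrt{L\ell}\big)\Big).$$

**Remark 1.** The covers of [DP15] are built by matching moments. For $(\epsilon,\delta)$-closeness one needs $\Omega(L)$ moments, however large $\epsilon$ is. This can be read off the example in [DKS16a, Proposition B.1].

Let $T_{d+1}$ be the Chebyshev polynomial. The two monic polynomials $2^{-2d-1}(T_{d+1}(2x-1)\pm1)$ have all their roots in $[0,1]$ and differ only in the constant term. The PBDs with these roots as parameters therefore share $d$ moments. Yet they give probabilities $0$ and $4^{-d}$ to the value $d+1$. In Theorem 3 we match moments only within short intervals of log-odds, and only where the parameters are dense.

### 1.2 Outline of Proof of Theorem 2

We describe an indicator with expectation $p$ by $u=\ln\frac{1-p}p$. We describe a PBD $P$ of order $m$ by the coordinates $y_k=\ln(P(k)/P(0))$, $k=1,\dots,m$. Suppose that the positive $u_i$, and likewise the negative ones, have absolute values summing to a little less than $L$. Then every $P(k)$ is well above $\delta$, so one element of a cover can serve only a cube of side $O(\epsilon)$ in the $y$ coordinates.

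It remains to estimate a volume. When the $u_i$ have a slowly varying density $\rho$, the logarithm of the Jacobian of $u\mapsto y$ is about $-\frac{\pi^2}3m^2\int\rho^2$. Spreading the parameters out increases the Jacobian, but also increases $\sum|u_i|$. The best compromise is a triangular density, which gives the term $\pi^2m^3/(27L)$.

### 1.3 Outline of Proof of Theorem 3

We assign a discrete *profile* to each PBD, so that PBDs with equal profiles are $(\epsilon,\delta)$-close. If the variance is much larger than $L$, a few rounded cumulants suffice. Otherwise we work in three stages.

**Stage 1:** We find the range of exponential tilts that reaches all but $\delta$ of the mass, and divide the corresponding range of $u$ into unit cells. The $i$-th most populated cell contains $O(L/i^2)$ parameters.

**Stage 2:** Cells containing many more than $\ell$ parameters are described by rounded power sums, and so are the parameters outside the range. Apart from one running sum, the error caused by a cell decays exponentially with its distance from the tilt. So errors do not accumulate, and this stage costs only a small fraction of $H$.

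**Stage 3:** Only $O_\tau(\sqrt{L\ell})$ parameters remain. An extreme point argument bounds the number of cubes needed for them by the same volumes that appear in the lower bound. A convexity argument shows that no configuration does asymptotically better than the triangular one.

### 1.4 Related Work

The cover of [DP15] has size $n^2+n(1/\epsilon)^{O(\log^2(1/\epsilon))}$. It was improved to $n(1/\epsilon)^{O(\log(1/\epsilon))}$ in [DKS16a], together with a lower bound of the same form for $n=\Omega(\log(1/\epsilon))$. This is the case $\delta=\epsilon$ of the first part of Theorem 1. Multidimensional analogues appear in [DDKT16]. De [De18] uses moment matching for chance-constrained knapsack, with additive error in the overflow probability. Our notion of closeness comes from differential privacy [DKMMN06]. We know of no earlier bounds for covers of $\mathcal S_n$ in this sense, other than those implied by total variation.

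Several of our tools have precedents. The lower bound of [DKS16a] also studies the derivative of the map from parameters to distributions. Their upper bound rounds Taylor coefficients of the logarithm of the generating function; see [Bar18] for a related use of such expansions. Tilting is the classical route to relative-error estimates for a single PBD; see [Pit97, IK26]. The fact that extremal PBDs have few distinct parameters goes back to Hoeffding [Hoe56]. The form we use follows [Rie12, RS24], and [DKS16b] applies it to learning. Bounding covering numbers by volumes of projections is in the spirit of Vitushkin's variations [YC04].

## 2 Preliminaries

For a polynomial $F$, we denote its coefficient of $z^k$ by $F_k$. To *record $x$ to within $h$* means to record $\lfloor x/h\rfloor$. We put $f(s)=-\ln(1-e^{-s})$ for $s>0$. This function is positive, decreasing and convex, and
$$\int_0^\infty f(s)\,ds=\frac{\pi^2}6,\qquad\int_0^\infty\ln(1+e^{-s})\,ds=\frac{\pi^2}{12}.$$

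*Parameters:* From now on, the parameters of a PBD with success probabilities $p_i$ are the numbers $u_i=\ln\frac{1-p_i}{p_i}\in[-\infty,\infty]$. They satisfy
$$\tfrac14e^{-|u_i|}\le p_i(1-p_i)\le e^{-|u_i|}.\tag{1}$$
Moving $u_i$ by $s$ changes $p_i(1-p_i)$ by a factor of at most $e^{|s|}$.

*Logarithmic coordinates:* For $u\in\mathbb R^m$, the generating polynomial of the corresponding PBD is proportional to $F(z)=\prod_i(1+e^{-u_i}z)$. Define $y(u)=(\ln F_1,\dots,\ln F_m)$ and $J(u)=|\det Dy(u)|$. The function $J$ is symmetric, and $y$ is injective on $\{u_1<\dots<u_m\}$.

**Lemma 1.** *For $u_1<\dots<u_m$, let $Z_k=e^{u_1+\dots+u_k}F_k$. Then*
$$-\ln J(u)=\sum_{i<j}f(u_j-u_i)+\sum_{k=1}^m\ln Z_k,\qquad1\le Z_k\le\prod_{i=1}^m\big(1+e^{-|u_i-u_k|}\big).$$

*Modes:* By Newton's inequalities, a PBD is log-concave and its support is an interval. Each of its modes is within $1$ of its mean [Dar64]. By Chebyshev's inequality, a mode has probability $\Omega(1/(1+\sqrt v))$, where $v$ is the variance.

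### 2.1 Exponential Tilts

Let $X$ have law $P\in\mathcal S_n$. The tilt $P_t(k)\propto e^{tk}P(k)$ is the PBD with parameters $u_i-t$. With $\Phi(t)=\ln\mathbb E e^{tX}$, it has mean $\Phi'(t)$ and variance $v(t)=v_P(t)=\Phi''(t)$. Moreover $v(t+s)\le e^{|s|}v(t)$. Define
$$I(t)=t\Phi'(t)-\Phi(t)=\int_0^ts\,v(s)\,ds.$$
This equals the sum, over the $n$ indicators, of the relative entropy of the tilted indicator with respect to the original one.

Set $K=\lceil L\rceil+2$. The next lemma identifies the tilts that matter.

**Lemma 2.** *Let $a,b>0$ satisfy $\max(a,I(-a))\ge K$ and $\max(b,I(b))\ge K$. Let $\mathcal W$ be the set of integers that are a mode of $P_t$ for some $t\in[-a,b]$. Then $P(\mathcal W)\ge1-\delta$.*

The following lemma passes from generating polynomials to relative errors of coefficients.

**Lemma 3.** *Let $F,G$ be positive multiples of the generating polynomials of PBDs $P,Q$. Let $t\in\mathbb R$, $\eta\in(0,1]$ and $\theta_0\in(0,\pi]$. Suppose that $|G(z)-F(z)|\le\eta|F(z)|$ for all $z=e^{t+i\theta}$ with $|\theta|\le\theta_0$. Suppose also that either $\theta_0=\pi$, or*
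$$v_Q(t)\ge v_P(t)/10\qquad\text{and}\qquad\theta_0^2\,v_P(t)\ge100\ln(1/\eta).$$
*Then $G_k=(1+O(\eta))F_k$ for every mode $k$ of $P_t$, with an absolute implied constant.*

## 3 Proof of Theorem 1

Over real $m\ge0$, the function $m\ell-\pi^2m^3/(27L)$ is concave and has maximum $\frac2\pi H$ at $m=\frac3\pi\sqrt{L\ell}$. Hence $E_n\le\frac2\pi H$, and $E_n=\frac2\pi H-O(\ell)$ when $n\ge\frac3\pi\sqrt{L\ell}$. Since $\ell^2=H\sqrt{\ell/L}$ and $\sqrt{L\ell}=H/\ell$, Theorem 3 gives the upper bounds in both parts.

For the lower bound in the first part, replace $\epsilon$ by $\max(\epsilon,\sqrt\delta)$. This makes covering easier and decreases $\ell$ by a factor of at most $2$, so we may assume $\ell\le L/2$. Apply Theorem 2 with $\tau=1$ and $m=\lfloor\sqrt{L\ell}/10\rfloor$. For small $\delta$ we have $m\ge16$ and $L_0\ge L/4$. Therefore $L_0/(6m^2)\ge4/\ell$ and $4\pi^2m^2/(27L_0)\le0.06\,\ell$. Every cover thus has size at least
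$$\frac n{16m}\Big(\frac{4e^{0.94\ell}}\ell\Big)^m\ge n\,e^{m\ell/2}=n\,e^{\Omega(H)},$$
where we used $\ln\ell\le\ell/e$ and $4^m\ge16m$.

For the lower bound in the second part, fix $\tau\in(0,1]$ and let $m$ attain $E_n$, so that $m=O(\sqrt{L\ell})$. If $m<16/\tau^3$, then $E_n=o(H)$. In this case it suffices to note that no distribution is close to two different point masses, since $\delta<1/2$.

Otherwise Theorem 2 applies, with $L_0=(1-o(1))L$. We have $m\ln(L_0/(6m^2))\ge-O(m\ln\ell)=-o(H)$ and $m^3/L=O(H)$. So the logarithm of the size of any cover is at least $\ln n+E_n-O(\tau)H-o(H)$. Since $\tau$ is arbitrary, the theorem follows. ∎

**Proof of Corollary 1.** For fixed $\epsilon$ we have $H=\Theta(\sqrt L)$, so $N\le ne^{O(\sqrt L)}$. The least size of a cover is nondecreasing in $L$. Applying the first part of Theorem 1 with $\min(L,n)$ in place of $L$ gives the lower bound $n\exp(\Omega(\sqrt{\min(L,n)}))$ once $L$ and $n$ are large. Both claims follow. ∎

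## 4 Proof of Theorem 2

Let $\Omega$ be the set of $u\in\mathbb R^m$ whose positive and negative parts satisfy $\sum_iu_i^+\le L_0$ and $\sum_iu_i^-\le L_0$. We first reduce the theorem to a lower bound on the volume of $y(\Omega)$.

If $P$ has parameters $u\in\Omega$, then
$$P(m)=\prod_i(1+e^{u_i})^{-1}\ge2^{-m}e^{-L_0}=2\delta/\epsilon.$$
The same bound holds for $P(0)$, and by log-concavity for all $P(k)$ with $0\le k\le m$. If $Q$ is $(\epsilon,\delta)$-close to $P$, then for these $k$
$$e^{-2\epsilon}\le e^{-\epsilon}(1-\epsilon/2)\le\frac{Q(k)}{P(k)}\le e^\epsilon+\epsilon/2\le e^{2\epsilon}.$$
So $y_k(u)$ is within $4\epsilon$ of $\ln(Q(k)/Q(0))$. Covering this family therefore takes at least $\operatorname{vol}(y(\Omega))/(8\epsilon)^m$ distributions.

By adding deterministic indicators, we can shift the family by any $s\le n-m$ within $\mathcal S_n$. Taking $s$ to be a multiple of $m+1$ gives $\lfloor\frac{n+1}{m+1}\rfloor\ge\frac n{4m}$ families with disjoint supports. A distribution close to a member of one family puts mass at least $1-\delta>1/2$ on its support, so it serves no other family. Hence every cover has size at least
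$$\frac n{4m}\cdot\frac{\operatorname{vol}(y(\Omega))}{(8\epsilon)^m}=\frac n{4m}\cdot\frac1{(8\epsilon)^m\,m!}\int_\Omega J(u)\,du.\tag{2}$$

We now estimate the integral. Put $W(s)=f(|s|)+2\ln(1+e^{-|s|})$, so that $\int_{\mathbb R}W=2\pi^2/3$. By Lemma 1,
$$J(u)\ge2^{-m}\exp\Big(-\sum_{i<j}W(u_i-u_j)\Big).$$
Draw $u_1,\dots,u_m$ independently from the triangular density
$$\rho(s)=\frac1R\Big(1-\frac{|s|}R\Big)^+,\qquad R=\frac{6L_0}{(1+\tau)m}.$$
Then $\mathbb Eu_i^\pm=R/6$ and $\operatorname{Var}u_i^\pm=R^2/18$. Chebyshev's inequality gives
$$\Pr[u\notin\Omega]\le\frac4{\tau^2m}\le\frac\tau4.$$
Since $\int\rho^2=2/(3R)$, Young's convolution inequality gives
$$\mathbb E\sum_{i<j}W(u_i-u_j)\le\frac{m^2}2\cdot\frac{2\pi^2}3\cdot\frac2{3R}=(1+\tau)\frac{\pi^2m^3}{27L_0}.$$
By Markov's inequality, the sum is at most $1+\tau$ times this bound with probability at least $\tau/(1+\tau)\ge\tau/2$. With probability at least $\tau/4$, this happens and also $u\in\Omega$.

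The joint density of the $u_i$ is at most $R^{-m}$, so the last event has Lebesgue measure at least $\tau R^m/4$. Consequently
$$\int_\Omega J\ge\frac\tau4\Big(\frac R2\Big)^m\exp\Big(-(1+\tau)^2\frac{\pi^2m^3}{27L_0}\Big).$$
Substituting into (2), and using $R\ge3L_0/m$ and $m!\le m^m$, proves the theorem. ∎

## 5 Proof of Theorem 3

We may assume $\tau\le1/10$, and it suffices to prove the bound with $O(\tau)H$ in place of $\tau H$. Let $\eta=c\epsilon$ for a small absolute constant $c$. The constants in error terms written $O(\eta)$ will not depend on $c$ or on any other choice. Other implied constants may depend on $c$, and dependence on $\tau$ is shown by a subscript. Note that $\ln(1/\eta)=O(\ell)$ and $\ln^2(K/\eta)=O(\ell^2+\sqrt{L\ell})$.

We shall define profiles so that, whenever $P$ and $Q$ have the same profile,
$$Q(k)=(1+O(\eta))P(k)\quad\text{for all }k\text{ in a set of }P\text{-measure at least }1-\delta.\tag{3}$$
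For small enough $c$ this gives $P(A)\le e^\epsilon Q(A)+\delta$ for all $A$. Exchanging $P$ and $Q$ gives the other inequality. One PBD for each profile that occurs therefore forms a proper cover.

Fix a large constant $C_1$. We distinguish two cases according to the variance $v(0)$ of $P$, and the profile records which case holds.

### 5.1 The Case $v(0)\ge256\,C_1^2K$

Let $\sigma$ be the power of two with $\sigma^2\le v(0)<4\sigma^2$, and let $T=C_1\sqrt K/\sigma\le1/8$. For complex $w$ with $|w|\le1/2$ we have $|e^w-1|<2/3$. So $\Phi$ is analytic there, and
$$|\Phi''(w)|=\Big|\sum_i\frac{p_i(1-p_i)e^w}{(1-p_i+p_ie^w)^2}\Big|=O(\sigma^2).$$
Write $\Phi(2T\zeta)=\sum_{s\ge1}\alpha_s\zeta^s$. Then $\alpha_1\in[0,2Tn]$, and Cauchy's estimate on $|\zeta|\le2$ gives $|\alpha_s|=O(K)2^{-s}$ for $s\ge2$. Choose $d=O(\ln(K/\eta))$ so that this bound forces $\sum_{s>d}|\alpha_s|\le\eta$.

The profile records $\sigma$, and it records $\alpha_s$ to within $\eta2^{-s}$ for $s\le d$. Since $Tn\ge1$, there are $O(Tn/\eta)$ choices for $\alpha_1$. These sum to $O(n/\eta)$ over the possible $\sigma$. Every other coefficient has $O(K/\eta)$ choices. So there are at most $n\exp(O(\ln^2(K/\eta)))$ profiles in this case.

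Suppose that $Q$ has the same profile as $P$. Then $|\Phi_P(w)-\Phi_Q(w)|\le3\eta$ for $|w|\le2T$. For $|t|\le T$ we also have $v_Q(t)\ge v_P(t)/10$. If $C_1$ is large enough, then for these $t$
$$T^2v_P(t)\ge C_1^2K/e\ge100\ln(1/\eta),\qquad I(\pm T)\ge C_1^2K/(2e)\ge K.$$
Lemma 3 with $\theta_0=T$ and Lemma 2 with $a=b=T$ now give (3).

### 5.2 The Case $v(0)<256\,C_1^2K$

#### 5.2.1 Details of Stage 1

Let $b$ be the least positive integer with $\max(b,I(b))\ge K$. Let $a$ be the least positive integer with $\max(a,I(-a))\ge K$. Then $a,b\le K$, and
$$I(b-1)<K,\qquad I(-a+1)<K.\tag{4}$$
The bound $v(t+s)\le e^{|s|}v(t)$ gives $I(1)\le e\,v(0)=O(L)$. For $t\ge1$ it gives $I(t+1)\le(1+4e^2)I(t)$ and $v(t)\le2eI(t)$. The same holds for negative tilts. With (4), we obtain
$$I(b+1),\ I(-a-1),\ v(b),\ v(-a)=O(L).\tag{5}$$

Call a parameter *far right* if $u_i\ge b+1$, and *far left* if $u_i<-a-1$. The other parameters lie in the *cells* $[j,j+1)$, $-a-1\le j\le b$. Let $c_j=j+1/2$ be the center of cell $j$, and $n_j$ the number of parameters in it. By (1), $v(s)\ge n_j/(4e)$ throughout cell $j$. Integrating against $|s|$ and using (5) gives
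$$\sum_j|c_j|\,n_j=O(L).\tag{6}$$
Any $i$ cells have $\sum|c_j|\ge i^2/4$. Hence
$$\text{the }i\text{-th largest of the }n_j\text{ is }O(L/i^2).\tag{7}$$

The profile records $a$, $b$, the number of far left parameters, and all the $n_j$. For any $\beta>0$, the number of sequences satisfying (6) is at most
$$e^{O(\beta L)}\prod_{j\in\mathbb Z}\big(1-e^{-\beta|c_j|}\big)^{-1}=e^{O(\beta L+1/\beta)}.$$
Taking $\beta=L^{-1/2}$, we see that Stage 1 has at most $n\,e^{O(\sqrt L)}$ outcomes.

Fix an integer $D\ge\tau^{-4}$, depending only on $\tau$, that is also large enough to ensure $D\ell/50\ge100\ln(1/\eta)$. A cell and its parameters are *heavy* if $n_j>D\ell$, and *light* otherwise. By (7) there are $O(\sqrt{L/(D\ell)})$ heavy cells. The number of light parameters is at most
$$\sum_{i\ge1}\min\big(D\ell,\,O(L/i^2)\big)=O_\tau(\sqrt{L\ell}).\tag{8}$$

#### 5.2.2 Details of Stage 2

*Far parameters.* Put $\xi_i=e^{b-u_i}$ for far right parameters and $\xi_i=e^{a+u_i}$ for far left ones. Then $\xi_i\le1/2$. On each side, (1) and (5) give $\sum\xi_i=O(L)$, and so $\sum\xi_i^s=O(L)2^{-s}$.

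On each side we record $\sum\xi_i^s$ to within $\eta2^{-s}$ for $1\le s\le d$. Here $d=O(\ln(K/\eta))$ is chosen so that the remaining power sums total at most $\eta$. There are $\exp(O(\ln^2(K/\eta)))$ outcomes.

*Heavy cells.* For a heavy cell $j$, let $\pi_{j,s}=\sum(u_i-c_j)^s$, the sum being over the cell. Thus $|\pi_{j,s}|\le n_j2^{-s}$. We record

- $\pi_{j,s}$ to within $\eta2^{-s}$, for $1\le s\le\lceil\log_2(n_j/\eta)\rceil$; and
- the running sum $\sum_{j'\le j,\ j'\text{ heavy}}\pi_{j',1}$, to within $\eta$.

Given the earlier records, each of these has $O(n_j/\eta)$ possible values. Cell $j$ therefore contributes $O(\ln^2(n_j/\eta))$ to the logarithm of the number of outcomes. Since $n_j\ge\ell$, this is $O(\ell^2(n_j/\ell)^{1/4})$. By (7), all heavy cells together contribute
$$O(\ell^2)\sum_{i\le O(\sqrt{L/(D\ell)})}\Big(\frac L{\ell i^2}\Big)^{1/4}=O(D^{-1/4}H)=O(\tau)H.\tag{9}$$

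*The error of Stage 2.* Normalize the generating polynomial of $P$ as
$$F(z)=\prod_{\text{far left}}(z+e^{u_i})\prod_{\text{others}}(1+e^{-u_i}z).$$
Let $Q$ have the same records as $P$ so far. Let $G$ be obtained from $F$ by replacing the far and heavy factors with those of $Q$. We claim that
$$G(1)=(1+O(\eta))F(1),\qquad G_k=(1+O(\eta))F_k\quad\text{for all }k\in\mathcal W,\tag{10}$$
where $\mathcal W$ is the set that Lemma 2 associates with $P,a,b$.

Fix $t\in[-a,b]$, and write $w=t+i\theta$ and $z=e^w$. The far factors are $1+\xi_ie^{w-b}$ and $z(1+\xi_ie^{-a-w})$, where both exponentials have modulus at most $1$. Expanding logarithms in power series shows that replacing these factors changes their product by a factor $e^{O(\eta)}$.

Next consider a heavy cell with $c_j\ge t$, and let $\psi(\zeta)=\ln(1+e^{w-c_j-\zeta})$ for $|\zeta|\le1$. If $|c_j-t|\ge2$, the exponential has modulus at most $1/e$. If $|\theta|\le1$, it has modulus at most $e$ and argument in $[-2,2]$. Under either condition $\psi$ is analytic and $|\psi|=O(e^{-|c_j-t|})$, so its Taylor coefficients obey the same bound.

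The power sums $\pi_{j,s}$ of $P$ and $Q$ agree for $s=0$, and their absolute differences total at most $3\eta$ over all $s\ge1$. Hence replacing the cell changes its product by a factor $\exp(O(\eta e^{-|c_j-t|}))$.

For a heavy cell with $c_j<t$, write
$$1+e^{w-u_i}=e^{w-u_i}(1+e^{u_i-w}).$$
The second factors are treated as before. The product of the first factors, over *all* heavy cells with $c_j<t$, changes by a factor in $[e^{-\eta},e^\eta]$. This is because the counts agree and the running sum was recorded.

Since $\sum_je^{-|c_j-t|}=O(1)$, we conclude that $|G(z)-F(z)|\le O(\eta)|F(z)|$ for $|\theta|\le1$. Taking $w=0$ gives the first half of (10). If no heavy cell has $|c_j-t|<2$, the bound holds for all $\theta$, and Lemma 3 applies with $\theta_0=\pi$.

If some heavy cell has $|c_j-t|<2$, then (1) gives $v(t)\ge D\ell/50\ge100\ln(1/\eta)$. We compare $v(t)$ with the tilted variance of the PBD defined by $G$. Heavy cells contribute the same amounts up to a factor $e$. By (1) and the recorded sums $\sum\xi_i$, far parameters contribute the same amounts up to a factor $4$ and an additive $2\eta$. So the tilted variance for $G$ is at least $v(t)/4-1\ge v(t)/10$, and Lemma 3 applies with $\theta_0=1$. This proves (10).

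#### 5.2.3 Details of Stage 3

Call a light parameter *inner* if $-a+D\le u_i\le b-D$, and *outer* otherwise.

The number $s$ of outer parameters is at most $2(D+1)D\ell$. We record $s$, and we record the outer parameters in increasing order, each to within $\eta/s$. This has $\exp(O_\tau(\ell^2))$ outcomes. It determines every coefficient of the product of the outer factors up to a factor $e^\eta$.

Let $m$ be the number of inner parameters, which we also record. By (8), $m=O_\tau(\sqrt{L\ell})$. Under the tilt $b-1$, an indicator with an inner parameter $u_i\ge0$ has expectation at least $1-e^{1-D}\ge1-\tau$. Since $\ln(1/p_i)\ge u_i$, it contributes at least $(1-\tau)u_i-\ln2$ to the relative entropy $I(b-1)$. Negative parameters are treated in the same way with the tilt $-a+1$. So (4) gives
$$\sum_{\text{inner}}|u_i|\le\Lambda:=\frac{2K+m}{1-\tau}.\tag{11}$$

We now use two lemmas, proved in Section 6. Let $V_r(\Lambda)$ be the integral of $J$ over the set $\{u_1<\dots<u_r,\ \sum|u_i|\le\Lambda\}\subset\mathbb R^r$.

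**Lemma 4.** *For $m\ge1$, $\Lambda>0$ and $0<\eta\le1/3$, the set $\{y(u):u\in\mathbb R^m,\ \sum|u_i|\le\Lambda\}$ can be covered by at most*
$$16^m\max_{1\le r\le m}\eta^{-r}\,V_r(\Lambda+2m+1)$$
*axis-parallel cubes of side $\eta$.*

**Lemma 5.** *For every $\tau\in(0,1)$ there is a constant $B_\tau$ such that, whenever $u_1<\dots<u_r$ and $\sum|u_i|\le\Lambda$,*
$$-\ln J(u)\ge(1-\tau)\frac{2\pi^2r^3}{27(\Lambda+B_\tau r)}-B_\tau r.$$

If $m\ge1$, we complete the profile by recording a cube from Lemma 4 that contains the $y$ coordinates of the inner parameters. This determines every coefficient of the product of the inner factors up to a factor $e^\eta$.

Suppose $Q$ has the same profile as $P$, and normalize its generating polynomial in the same way as $F$. All factors have nonnegative coefficients. So each coefficient of this polynomial, and also its value at $1$, is within a factor $e^{2\eta}$ of that of $G$. Together with (10) and Lemma 2, this gives (3).

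It remains to count the cubes. Put $\Lambda'=\Lambda+2m+1$ and let $r\le m$. The domain of the integral $V_r(\Lambda')$ has volume
$$\frac{(2\Lambda')^r}{(r!)^2}\le e^{2\sqrt{2\Lambda'}}=e^{O_\tau(\sqrt L)}.$$
By (11), $\Lambda'+B_\tau r\le2L/(1-\tau)+O_\tau(\sqrt{L\ell})$. We use Lemma 5, the inequality $1/(x+x')\ge1/x-x'/x^2$, and the bound $r^3\sqrt{L\ell}/L^2=O_\tau(\ell^2)$. They give
$$\ln\big(16^m\eta^{-r}V_r(\Lambda')\big)\le r\ell-(1-\tau)^2\frac{\pi^2r^3}{27L}+O_\tau\big(\ell^2+\sqrt{L\ell}\big).$$
The first two terms on the right have a negative sum unless $r\le2\sqrt{L\ell}$. Since $r\le n$ and $E_n\ge0$, their sum is always at most $E_n+O(\tau)H$.

Multiplying the numbers of outcomes of the three stages, and adding the profiles of Section 5.1, gives at most
$$n\exp\Big(E_n+O(\tau)H+O_\tau\big(\ell^2+\sqrt{L\ell}\big)\Big)$$
profiles. ∎

## 6 Deferred Proofs

**Proof of Lemma 1.** Put $x_i=e^{-u_i}$, so that $F_k$ is the $k$-th elementary symmetric polynomial of $x_1>\dots>x_m$. The Jacobian of these polynomials is, up to sign, the Vandermonde determinant. Hence
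$$J=\frac{\prod_ix_i\,\prod_{i<j}(x_i-x_j)}{\prod_kF_k}=\frac{\prod_{i<j}(1-x_j/x_i)}{\prod_kZ_k}.$$
We have $Z_k\ge1$ because $x_1\cdots x_k$ is a term of $F_k$. The upper bound on $Z_k$ is the inequality $F_kx_k^{-k}\le F(1/x_k)$, divided by $\prod_{i\le k}(x_i/x_k)$. ∎

**Proof of Lemma 2.** A point $k$ of the support is a mode of $P_t$ exactly when
$$P(k-1)/P(k)\le e^t\le P(k)/P(k+1).$$
These ratios are nondecreasing in $k$. So $\mathcal W$ consists of all integers from the smallest mode of $P_{-a}$ to the largest mode $k_+$ of $P_b$.

If $b\ge K$, then $P(k_++s)\le e^{-bs}P(k_+)$ gives $\Pr[X>k_+]\le2e^{-K}$. If $I(b)\ge K$, we use $k_++1\ge\Phi'(b)$ and Chernoff's bound to get $\Pr[X>k_+]\le e^{-I(b)}\le e^{-K}$. The lower tail is symmetric, and $4e^{-K}\le\delta$. ∎

**Proof of Lemma 3.** Write $v=v_P(t)$. The identity $|1-p+pe^{i\theta}|^2=1-2p(1-p)(1-\cos\theta)$ gives
$$|F(e^{t+i\theta})|\le F(e^t)\,e^{-2v\theta^2/\pi^2}\qquad(|\theta|\le\pi).$$
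The same holds for $G$, with $v_Q(t)$ in place of $v$. Also $G(e^t)\le2F(e^t)$. For $\theta_0<|\theta|\le\pi$ and $z=e^{t+i\theta}$, the hypotheses therefore give
$$|G(z)-F(z)|\le3F(e^t)e^{-v\theta^2/50}\le3\eta F(e^t)e^{-v\theta^2/100}.$$
The last bound also holds for $|\theta|\le\theta_0$, where $|G-F|\le\eta|F|$. By Cauchy's formula,
$$\frac{|G_k-F_k|\,e^{tk}}{F(e^t)}=O\Big(\frac\eta{1+\sqrt v}\Big).$$
For a mode $k$ of $P_t$ we have $F_ke^{tk}/F(e^t)=P_t(k)=\Omega(1/(1+\sqrt v))$. Dividing proves the lemma. ∎

**Proof of Lemma 4.** Tile $\mathbb R^m$ by closed cubes of side $\eta$, with a uniformly random offset. We bound the expected number of cubes that meet the given set.

Fix such a cube. Let $\mathcal K$ be the set of real-rooted polynomials $F=1+F_1z+\dots+F_mz^m$ with positive coefficients for which $(\ln F_k)_k$ lies in the cube. This set is nonempty and compact. Each member has the form $\prod_i(1+e^{-u_i}z)$, and
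$$2\ln F(1)-\ln F_m=\sum_i\ln\big(4\cosh^2(u_i/2)\big).$$
The left side varies by at most $3\eta\le1$ over $\mathcal K$. Each term on the right lies between $|u_i|$ and $|u_i|+2$. So every member of $\mathcal K$ has $\sum|u_i|\le\Lambda':=\Lambda+2m+1$.

Choose $F\in\mathcal K$ maximizing $\sum_kF_k^2$. Let $\tilde u_1<\dots<\tilde u_r$ be its distinct parameters, with multiplicities $\mu_1,\dots,\mu_r$. Write $F=AB$, where $A=\prod_{i\le r}(1+e^{-\tilde u_i}z)$. We claim that at least $r$ of the coordinates $\ln F_k$ lie at an endpoint of the corresponding side of the cube.

Suppose not. The polynomials $g$ with $\deg g\le r$ and $g(0)=0$ form an $r$-dimensional space. So for some nonzero such $g$, the coefficient $(gB)_k$ vanishes for every coordinate $k$ that lies at an endpoint. As $A$ has $r$ simple real roots, $A\pm\lambda g$ is real-rooted for small $\lambda>0$. Then both $F+\lambda gB$ and $F-\lambda gB$ belong to $\mathcal K$. This contradicts the choice of $F$, by strict convexity.

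Each cube thus yields a triple $(\mu,U,\tilde u)$. Here $\mu$ is a composition of $m$ into $r$ parts, $U\subseteq\{1,\dots,m\}$ has size $r$, and $\Psi(\tilde u):=(\ln F_k)_{k\in U}$ lies on a randomly translated copy of $\eta\mathbb Z^r$. A triple determines $F$, so it arises from at most $2^m$ cubes. There are at most $4^m$ pairs $(\mu,U)$. For each pair, the area formula shows that the expected number of admissible $\tilde u$ is at most
$$\eta^{-r}\int|\det D\Psi(\tilde u)|\,d\tilde u,$$
the integral being over ordered $\tilde u$ with $\sum|\tilde u_i|\le\Lambda'$.

Finally, $\partial F/\partial\tilde u_i=\mu_iB\,\partial A/\partial\tilde u_i$. Therefore
$$D\Psi=\Pi\cdot Dy(\tilde u)\cdot\operatorname{diag}(\mu),\qquad\Pi_{kj}=\frac{A_jB_{k-j}}{F_k}\quad(k\in U,\ 1\le j\le r).$$
The matrix $\Pi$ is nonnegative with row sums at most $1$, so $|\det\Pi|\le1$ by Hadamard's inequality. Also $\prod\mu_i\le2^m$. Hence $|\det D\Psi|\le2^mJ(\tilde u)$. The expected number of cubes is thus at most the stated bound, and some offset does at least as well. ∎

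**Proof of Lemma 5.** We first bound $-\ln J$ from below by a sum of local terms. For integers $d\ge1$ and $d\le k\le r-d$, define
$$g_k=\sum_{s=1}^df(u_{k+s}-u_k)+\ln\sum_{\substack{A\subseteq\{k-d+1,\dots,k+d\}\\|A|=d}}\exp\Big(\sum_{i=k-d+1}^ku_i-\sum_{i\in A}u_i\Big).$$
The inner sum consists of some of the terms of $Z_k$, including the term $1$. By Lemma 1, $g_k\ge0$ and $-\ln J\ge\sum_kg_k$.

Each $g_k$ is the same function $g$ of the $2d-1$ gaps between consecutive points among $u_{k-d+1},\dots,u_{k+d}$. Every exponent above is a linear combination of these gaps with nonpositive coefficients. So $g$ is convex, and nonincreasing in each gap.

Suppose all the gaps equal $\gamma$, and put $q=e^{-\gamma}$. The inner sum is then the Gaussian binomial coefficient $\prod_{s=1}^d\frac{1-q^{d+s}}{1-q^s}$. Hence
$$g(\gamma,\dots,\gamma)=2\sum_{s=1}^df(s\gamma)-\sum_{s=d+1}^{2d}f(s\gamma)\ge\frac1\gamma\Big(2\int_\gamma^\infty f-3\int_{d\gamma}^\infty f\Big).$$
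Fix a large integer $h$. The last bracket tends to $\pi^2/3$ as $\gamma\to0$ and $d\gamma\to\infty$. Using $g\ge0$ when $\gamma$ is not small, we obtain constants $\Gamma$ and $C$, depending only on $h$, such that
$$g(\gamma,\dots,\gamma)\ge\Big(1-\frac1h\Big)\frac{\pi^2}{3\gamma}-C\qquad\text{whenever }d\gamma\ge\Gamma.\tag{12}$$

We may assume $r\ge2h^3$, since for bounded $r$ the lemma follows from $J\le1$ by enlarging $B_\tau$. Put $d=\lfloor r/(2h^2)\rfloor$ and $M=hd$, so that $(1-1/h)r\le2hM\le r$. Starting from each end of the sequence $u_1,\dots,u_r$, cut off $h$ consecutive blocks of $M$ points. Let $\Delta_\beta$ be the diameter of block $\beta$. Let $w_\beta\in\{0,\dots,h-1\}$ be the number of blocks between it and the end from which it was cut.

In each block, there are $M'=M-2d+1\ge(1-2/h)M$ indices $k$ for which $g_k$ involves only points of that block. As $k$ runs over them, any fixed argument of $g$ runs over distinct gaps of the block. Its average is therefore at most $\gamma_\beta:=(\Delta_\beta+h\Gamma)/M'$. Note that $d\gamma_\beta\ge\Gamma$. Jensen's inequality, monotonicity and (12) give
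$$-\ln J\ge\Big(1-\frac1h\Big)\frac{\pi^2M'^2}3\sum_\beta\frac1{\Delta_\beta+h\Gamma}-Cr.\tag{13}$$

On the other hand,
$$\Lambda\ge\sum_{i\le r/2}(u_{r+1-i}-u_i)=\sum_{j=1}^{r-1}\min(j,r-j)(u_{j+1}-u_j)\ge M\sum_\beta w_\beta\Delta_\beta.$$
We have $\sum_\beta\sqrt{w_\beta}\ge\frac43(h-1)^{3/2}$ and $\sum_\beta w_\beta\le h^2$. The Cauchy–Schwarz inequality now yields
$$\sum_\beta\frac1{\Delta_\beta+h\Gamma}\ge\frac{\big(\sum_\beta\sqrt{w_\beta}\big)^2}{\sum_\beta w_\beta(\Delta_\beta+h\Gamma)}\ge\frac{16(h-1)^3M}{9(\Lambda+h^3\Gamma M)}.$$
Substituting this into (13) gives
$$-\ln J\ge\big(1-O(1/h)\big)\frac{2\pi^2r^3}{27(\Lambda+h^2\Gamma r)}-Cr.$$
Choosing $h$ large in terms of $\tau$ completes the proof. ∎
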